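# A Note on Minimax Variance Estimation in Double/Debiased Machine Learning with Black-Box Nuisances

Claude

*Autonomous unpublished manuscript*

Finite-sample analyses of double/debiased machine learning (DML) bound the error of the cross-fit variance estimator by a sum of nuisance errors, although the point estimator incurs only their products. We determine how far this can be improved when nothing is known about the fitted nuisances beyond bounds on their $L_2$ errors. For the g-formula with a fixed horizon, a bounded outcome and bounded weights, the minimax risk for the asymptotic variance is linear in the errors of the weights and quadratic in the errors of the regressions. When these terms are small but dominate $n^{-1/2}$, we find the exact constant, and the worst-case risk of the usual estimator is asymptotically twice the minimax risk. We then treat smooth orthogonal scores in nonparametric models where all variables except a baseline covariate take finitely many values. There we identify the first-order minimax constant, prove that the usual estimator has first-order worst-case error whenever the score depends on a nuisance, and characterize when another estimator has second-order error.

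**Contents.** 1. Introduction. 2. Problem Setup. 3. Finite Sample Minimax Bounds. 4. Conclusion. A. Proof.

## 1. Introduction

Jung (2023) gives finite-sample guarantees for cross-fit estimators with a linear score, with covariate adjustment, the g-formula and front-door adjustment as examples. Theorem 3 of that note concerns the variance $\sigma_0^2$ of the true score, which in these examples is the nonparametric efficiency bound. For a fixed number of folds and a fixed confidence level, its bound on $\hat\sigma^2-\sigma_0^2$ has order

$$n^{-1/2}+\sum_j\|\hat\eta^j-\eta_0^j\|+|\text{drift}|. \tag{1}$$

With nuisance errors slightly below $n^{-1/4}$, the target is estimated at rate $n^{-1/2}$, but (1) is still close to $n^{-1/4}$. We ask whether this gap comes from the analysis, the estimator or the problem.

For the bounded g-formula, all three contribute (Theorem 1). A finer analysis squares the regression errors in (1). A different estimator then halves the leading term, and no estimator does better in the worst case. For smooth orthogonal scores with finite-valued post-baseline variables, the usual estimator always has first-order worst-case error unless the score is free of nuisances. Whether another estimator can remove this error depends on one explicit condition (Theorems 2–4).

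### 1.1. Related Works

Upper bounds of the type (1) also appear in Chernozhukov et al. (2018, 2023). Qiu (2025) studies Wald intervals with an estimated variance in randomized trials. Tran et al. (2023) treat the variance of the g-formula influence function as a parameter in its own right and estimate it by targeted learning. We know of no earlier minimax lower bound for this parameter.

We use the structure-agnostic framework of Balakrishnan et al. (2023). Their lower bounds for quadratic functionals and conditional covariances, and those of Jin and Syrgkanis (2024) for treatment effects, are the closest results. They hold up to constants, and they suggest the order in Theorem 1 for a single treatment. Our contributions are the exact constants, the treatment of every horizon, and the results for general scores. Gu et al. (2026) obtain faster rates for other targets by using the learners' function classes. Our lower bounds do not apply when such structure is available.

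Several tools are borrowed. Mixtures over many small covariate cells follow Robins and Ritov (1997) and Robins et al. (2009). Matching a testing bound to a linear estimator by convex duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). The correction in Theorem 4 is the first-step adjustment of Newey (1994), applied to the squared score. The identity (A.4) is the familiar decomposition for augmented weighting (Robins et al., 1994).

## 2. Problem Setup

### 2.1. Notations

The sample $\mathcal D$ consists of $n$ independent copies of $V\sim P_0$. We write $\mathbb E$, $\mathbb V$ and $\|\cdot\|$ for the mean, variance and $L_2$ norm under $P_0$, and $\mathbb E_{\mathcal D}$ for a sample average. The Euclidean norm is $|\cdot|$. For a vector $p$ and a function $g$ on a finite set, $p[g]:=\sum_w p(w)g(w)$. The symbol $\partial$ denotes differentiation in the nuisance. Positive constants $c,M$, and those implicit in $O(\cdot)$, may change between lines. They never depend on $n$ or on the error bounds.

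### 2.2. Setup

The score is $\varphi(V;\eta)-\psi$, and the true nuisance is $\eta_0$. Put $\varphi_0:=\varphi(V;\eta_0)$, $\psi_0:=\mathbb E[\varphi_0]$ and $\sigma_0^2:=\mathbb V[\varphi_0]$.

**Definition 1 (Cross-Fit Variance Estimators).** Fix $L\ge2$, and split $\mathcal D$ into nonempty folds $\mathcal D_1,\dots,\mathcal D_L$ whose sizes differ by at most one. Let $\hat\eta_\ell$ be fitted outside $\mathcal D_\ell$. The *usual estimator* $\hat\sigma^2$ is the average over $\ell$ of the empirical variance of $\varphi(V;\hat\eta_\ell)$ on $\mathcal D_\ell$. For a bounded function $\gamma$, the *corrected estimator* is

$$\hat\sigma^2_\gamma:=\hat\sigma^2-\frac1L\sum_{\ell=1}^L\mathbb E_{\mathcal D_\ell}[\gamma(V;\hat\eta_\ell)].$$

**Definition 2 (Risks).** A *pilot* is a nonrandom nuisance function $\hat\eta$. A *budget* is a list of upper bounds on its errors. Let $\mathcal P(\hat\eta)$ be the set of laws in the model under which $\hat\eta$ meets the budget. Define

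$$\mathcal R_n:=\sup_{\hat\eta}\inf_T\sup_{P_0\in\mathcal P(\hat\eta)}\mathbb E|T-\sigma_0^2|,\qquad 
\mathcal R_n^{\rm cf}:=\sup_{\hat\eta}\sup_{P_0\in\mathcal P(\hat\eta)}\mathbb E|\hat\sigma^2-\sigma_0^2|.$$

Here $T$ may be any function of the data, the pilot and the budget. In $\mathcal R_n^{\rm cf}$, every fold uses the pilot.

All our upper bounds also hold for data-dependent $\hat\eta_\ell$ that meet the budget almost surely, by Lemma A.1. We work in two settings.

**Assumption 1 (Bounded g-formula).** *Fix $m\ge1$ and $B>1$. Let $V=(Z_1,X_1,\dots,Z_m,X_m,Y)$, with Euclidean covariates $Z_k$, treatments $X_k\in\{0,1\}$ and $Y\in[0,1]$. Put $\bar Z^k:=(Z_1,\dots,Z_k)$, $I_k:=X_1\cdots X_k$ and $I_0:=1$. The nuisances are*

$$\pi_0^k(\bar Z^k):=\frac1{P_0(X_k=1\mid\bar Z^k,I_{k-1}=1)},\qquad \mu_0^k(\bar Z^k):=\mathbb E[\mu_0^{k+1}\mid\bar Z^k,I_k=1],$$

*where $\mu_0^{m+1}=\mu^{m+1}:=Y$. With $\bar\pi^k:=\pi^1\cdots\pi^k$ and $\bar\pi^0:=1$,*

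$$\varphi(V;\pi,\mu):=\mu^1+\sum_{k=1}^mI_k\bar\pi^k(\mu^{k+1}-\mu^k).$$

*The model consists of all laws with $\pi_0^k\le B$. Pilots satisfy $\hat\pi^k\in[1,B]$ and $\hat\mu^k\in[0,1]$. The budget is*

$$\|I_k(\hat\pi^k-\pi_0^k)\|\le a_k,\qquad\|I_k(\hat\mu^k-\mu_0^k)\|\le b_k,\qquad k=1,\dots,m.$$

**Assumption 2 (Finite-State Orthogonal Score).** *Let $V=(C,W)$, with $C$ Euclidean and $W$ in a finite set. Let $U$ be a nonempty convex set of strictly positive laws of $W$, open in the simplex. The model consists of all laws whose conditional law $p_C$ of $W$ given $C$ lies in $U$. The functions $\varphi(w;\cdot)\in\mathbb R$ and $\rho(w;\cdot)\in\mathbb R^d$ are smooth near a compact convex set $\mathcal H\subset\mathbb R^d$. For each $p\in U$:*

1. *The equation $p[\rho(\eta)]=0$ has a unique root $\eta(p)$ in $\mathcal H$. This root is interior, and $J(p):=p[\partial\rho(\eta(p))]$ is invertible.*
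2. *The map $h\mapsto h[\rho(\eta(p))]$ sends the vectors with sum zero onto $\mathbb R^d$.*
3. *The score is orthogonal: $p[\partial\varphi(\eta(p))]=0$.*

*The true nuisance is $\eta_0(C)=\eta(p_C)$. Pilots take values in a fixed nonempty compact set $K\subset\eta(U)$. The budget is $\|\hat\eta-\eta_0\|\le r$.*

By the implicit function theorem, $\eta(\cdot)$ is smooth, and its derivative in direction $h$ is

$$-J(p)^{-1}h[\rho(\eta(p))]. \tag{2}$$

Condition 2 says that this derivative is onto, so no nuisance coordinate is redundant. In the following examples, take $U=\{p:\min_wp(w)>p_{\min}\}$ for a small $p_{\min}>0$, and let $\mathcal H$ be a suitable box.

**Example 1. Covariate Adjustment.** Let $W=(X,Y)$, with binary $X$ and finite-valued $Y$. Take $\eta=(\pi,\mu)$, $\rho=(X\pi-1,\;X(\mu-Y))$ and $\varphi=\mu+X\pi(Y-\mu)$.

**Example 2. Front-door Adjustment.** Let $W=(X,Z,Y)$, with binary $X,Z$ and finite-valued $Y$. Given $C$, the seven nuisance coordinates are the probability of $X=1$, the two probabilities $\xi(1\mid x')$ of $Z=1$ given $X=x'$, and the four means of $Y$ given $(X,Z)$. Each coordinate of $\rho$ is the corresponding residual times the indicator of its conditioning event. Let $\varphi$ be the uncentered influence function for $\mathbb E[Y(x)]$ (Fulcher et al., 2020). It is affine in $Y$ with slope $\alpha:=\xi(Z\mid x)/\xi(Z\mid X)$.

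## 3. Finite Sample Minimax Bounds

We begin with the g-formula. Define $\Gamma:=\Gamma_\pi+\Gamma_\mu$, where

$$\Gamma_\pi:=\frac14\sum_{k=1}^mB^{m-1+k/2}a_k,\qquad\Gamma_\mu:=\frac{B-1}2\sum_{k=1}^mB^{2k-1}b_k^2 .$$

**Theorem 1 (Exact Constant for the g-formula).** *Under Assumption 1, there are constants $c,M$, depending only on $(m,B,L)$, such that whenever $\Gamma\le1$,*

$$\max\{\Gamma-M\Gamma^{3/2},\;cn^{-1/2}\}\le\mathcal R_n\le\Gamma+M(\Gamma^{3/2}+n^{-1/2}), \tag{3}$$

$$|\mathcal R_n^{\rm cf}-2\Gamma|\le M(\Gamma^{3/2}+n^{-1/2}). \tag{4}$$

*The upper bound in (3) is attained by $\hat\sigma_\gamma^2$ with*

$$\gamma(V;\eta):=\frac14\sum_{k=1}^mB^{m-k}I_{k-1}\bar\pi^{k-1}\bar\pi^k(X_k\pi^k-1)+\Gamma_\mu. \tag{5}$$

The risk increases with the budget, so (3) gives the minimax rate $n^{-1/2}+\sum_ka_k+\sum_kb_k^2$ throughout $\Gamma\le1$. If $\Gamma\to0$ and $\sqrt n\,\Gamma\to\infty$, then $\mathcal R_n^{\rm cf}/\mathcal R_n\to2$. Only the constant shift $\Gamma_\mu$ in (5) requires knowledge of the budget.

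Theorem 1 also rules out doubly robust estimation of $\sigma_0^2$ from $(\pi,\mu)$. Suppose that $2m-1$ of the nuisances are known exactly and the remaining one has a fixed positive budget. Then no estimator is uniformly consistent.

We now turn to Assumption 2. Put $F(\eta):=\{p\in U:\eta(p)=\eta\}$ and $\beta(p):=p[\partial(\varphi^2)(\eta(p))]$, and define

$$\kappa:=\sup_{\eta\in K}\;\inf_{\lambda\in\mathbb R^d}\;\sup_{p\in F(\eta)}|\beta(p)-J(p)^\top\lambda|,\qquad\kappa_{\rm cf}:=\sup_{\eta\in K}\;\sup_{p\in F(\eta)}|\beta(p)|.$$

**Theorem 2 (First-Order Constants).** *Under Assumption 2, for each $\epsilon>0$ there is $M$ such that for all $r\le1$,*

$$|\mathcal R_n-\kappa r|\le\epsilon r+M(r^2+n^{-1/2}),\qquad|\mathcal R_n^{\rm cf}-\kappa_{\rm cf}\,r|\le\epsilon r+M(r^2+n^{-1/2}).$$

The vector $\beta(p)$ is the sensitivity of the variance to the nuisance. Theorem 2 says that an estimator can cancel the part of it that is predictable from the nuisances, and nothing more.

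The usual estimator would need no correction if $\varphi^2$ were orthogonal along with $\varphi$. The next result excludes this. Call the score *nontrivial* if $\partial\varphi(w;\eta)\ne0$ for some $w$ and some interior point $\eta$ of $K$.

**Theorem 3 (A Score and Its Square Cannot Both Be Orthogonal).** *Under Assumption 2, every nontrivial score has $\kappa_{\rm cf}>0$.*

Thus, for the usual estimator, a first-order term in (1) is necessary for every such score. The openness of $U$ matters. With known propensities, which is the case $a_1=\dots=a_m=0$ of Theorem 1, there is no first-order term.

**Theorem 4 (Dichotomy).** *Under Assumption 2, let the score be nontrivial and put $\lambda(p):=J(p)^{-\top}\beta(p)$.*

1. *If $\lambda$ is nonconstant on $F(\eta)$ for some $\eta\in K$, then $\kappa>0$.*
2. *Otherwise, let $\Lambda(\eta)$ be its value on $F(\eta)$. Then for all $r\le1$,*
$$cr^2\le\mathcal R_n\le M(r^2+n^{-1/2}),$$
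*and the upper bound is attained with $\gamma(V;\eta)=\Lambda(\eta(C))^\top\rho(W;\eta(C))$.*

So the nuisance contribution to the minimax risk has order $r$ or $r^2$, and no other order occurs. Both cases arise in each example, for any $K$ with nonempty interior.

In Example 1, let $v$ be the variance of $Y$ given $X=1$ under $p$. Then $J(p)$ is the identity divided by $\pi$, and $\beta(p)=(2v,0)$, so $\lambda(p)=(2\pi v,0)$. For binary $Y$ we have $v=\mu(1-\mu)$, and $\gamma=2\pi\mu(1-\mu)(X\pi-1)$ improves the order from $r$ to $r^2$. If $Y$ has three or more values, $v$ is not determined by $\mu$, and order $r$ is unavoidable.

In Example 2 with binary $Y$, the nuisances determine $p$, so the second case holds. If $Y$ has three or more values, change its variance in one cell with $X\ne x$, keeping its mean fixed. This preserves $\eta(p)$ and $J(p)$. It changes $\beta(p)$ by a nonzero multiple of $\partial(\alpha^2)\neq0$, so the first case holds.

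## 4. Conclusion

For the bounded g-formula, the bound (1) can be improved by squaring the regression errors and halving the leading constant, and no further. For nontrivial finite-state orthogonal scores, second-order error is attainable exactly when the nuisances determine $\lambda(p)$. These lower bounds concern $\sigma_0^2$, the quantity needed to compare efficiency bounds or to plan a larger study. They are not lower bounds on the coverage error of confidence intervals.

---

# Supplement

## A. Proof

### A.1. Proof of Theorem 1

The first two lemmas apply under either assumption. For a nonrandom nuisance $\eta$, define

$$\operatorname{bias}_\gamma(\eta):=\mathbb V[\varphi(V;\eta)]-\mathbb E[\gamma(V;\eta)]-\sigma_0^2 .$$

**Lemma A.1.** *If $\varphi$ and $\gamma$ are bounded, then*

$$\mathbb E\Big|\hat\sigma_\gamma^2-\sigma_0^2-\frac1L\sum_\ell\operatorname{bias}_\gamma(\hat\eta_\ell)\Big|\le Mn^{-1/2}.$$

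*Proof.* Fold $\ell$ contributes $\mathbb E_{\mathcal D_\ell}[\varphi^2-\gamma]-(\mathbb E_{\mathcal D_\ell}[\varphi])^2$. Given the other folds, each average involves at least $n/(2L)$ bounded independent terms. Its expected distance from its mean is therefore $O(n^{-1/2})$. Squaring is Lipschitz on bounded sets, and the claim follows by averaging over $\ell$. □

Under Assumption 1, write $V=(C,W)$ with $C=Z_1$. In the lower bounds, $C$ is uniform on $[0,1]$, placed on a coordinate axis if it is a vector. Fix $\omega\in(0,1]$. On $(\omega,1]$, fix a conditional law $p'$ of $W$ and let the pilot equal its nuisance. On $[0,\omega]$, let the pilot not depend on $C$.

Let $\mathcal Q$ be a finitely supported distribution over admissible laws of $W$. Write $P_{\mathcal Q}$ for a joint law under which $p_C$ has distribution $\mathcal Q$ given $C\le\omega$. The nuisances at a value of $C$ depend only on $p_C$. Hence $\psi_0$, $\mathbb E[\varphi_0^2]$ and all squared pilot errors are affine functions of the weights of $\mathcal Q$.

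**Lemma A.2.** *Let $\mathcal Q_+$ and $\mathcal Q_-$ have the same mean law. Suppose that under each $P_{\mathcal Q_\pm}$, every pilot error is zero or strictly below its budget. Let $\sigma_\pm^2$ be the two values of $\sigma_0^2$. Then $\mathcal R_n\ge|\sigma_+^2-\sigma_-^2|/2$ for every $n$.*

*Proof.* Divide $[0,\omega]$ into $N$ equal cells. Form two priors by drawing the conditional law in each cell independently from $\mathcal Q_+$ or from $\mathcal Q_-$. Given covariate values of which no two share a cell, the observations of $W$ have the same law under both priors. So the two marginal laws of $\mathcal D$ are within $n^2/N$ in total variation.

As $N\to\infty$, the cell frequencies converge to the weights of $\mathcal Q_\pm$. Thus the budget holds with prior probability tending to one, and $\sigma_0^2\to\sigma_\pm^2$ in probability.

Let $T$ have worst-case risk $R$, and let $T'$ be its projection onto the interval between $\sigma_-^2$ and $\sigma_+^2$. Under the two marginal laws, $\mathbb E_\pm|T'-\sigma_\pm^2|\le R+o(1)$. Since $|T'-\sigma_+^2|+|T'-\sigma_-^2|=|\sigma_+^2-\sigma_-^2|$, we obtain

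$$2R+o(1)\ge(1-n^2/N)\,|\sigma_+^2-\sigma_-^2|.$$

Let $N\to\infty$. □

For the rest of this subsection, Assumption 1 is in force. For bounded $g$,

$$\mathbb E[I_{k-1}g(\bar Z^k)]=\mathbb E[I_k\pi_0^k\,g(\bar Z^k)],\qquad\text{and hence}\qquad\mathbb E[I_k\bar\pi_0^k]=1. \tag{A.1}$$

Define $\tilde Y_{m+1}:=Y$ and $\tilde Y_k:=\mu_0^k+X_k\pi_0^k(\tilde Y_{k+1}-\mu_0^k)$, so that $\tilde Y_1=\varphi_0$. By backward induction, $\mathbb E[\tilde Y_{k+1}\mid\bar Z^k,I_k=1]=\mu_0^k$. Put $S_k:=\mathbb V[\tilde Y_{k+1}\mid\bar Z^k,I_k=1]$. For $k<m$, the law of total variance gives

$$S_k=\mathbb E[\pi_0^{k+1}S_{k+1}\mid\bar Z^k,I_k=1]+\mathbb V[\mu_0^{k+1}\mid\bar Z^k,I_k=1].$$

We have $S_m\le\mu_0^m(1-\mu_0^m)$. Any bounded variable $A$ satisfies $\mathbb E[A(1-A)]+\mathbb V[A]=\mathbb E[A](1-\mathbb E[A])$. A second backward induction therefore yields

$$0\le S_k\le B^{m-k}\mu_0^k(1-\mu_0^k)\le B^{m-k}/4. \tag{A.2}$$

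**Lemma A.3.** *Let the pilot $(\pi,\mu)$ meet a budget with $\Gamma\le1$. Put $\delta_k:=\pi^k-\pi_0^k$ and $e_k:=\mu^k-\mu_0^k$. Then*

$$\operatorname{bias}_0(\pi,\mu)=2\sum_k\mathbb E[I_k\bar\pi_0^{k-1}\bar\pi_0^kS_k\delta_k]+Q+O(\Gamma^{3/2}), \tag{A.3}$$

*where $Q:=\sum_k\mathbb E[I_k(\bar\pi_0^{k-1})^2\pi_0^k(\pi_0^k-1)e_k^2]$ lies in $[0,2\Gamma_\mu]$.*

*Proof.* Collecting the coefficient of each $\mu^k$ gives

$$\varphi(V;\pi_0,\mu)-\varphi_0=\sum_kI_{k-1}\bar\pi_0^{k-1}(1-X_k\pi_0^k)e_k .$$

Reveal the coordinates of $V$ in order. These summands are martingale differences at the steps $X_1,\dots,X_m$. The summands of $\varphi_0-\psi_0$ are martingale differences at the steps $Z_1,\dots,Z_m,Y$. All of them are therefore uncorrelated, and (A.1) gives

$$\mathbb E[\varphi(V;\pi_0,\mu)]=\psi_0,\qquad\mathbb V[\varphi(V;\pi_0,\mu)]=\sigma_0^2+Q. \tag{A.4}$$

The range of $Q$ follows from $1\le\pi_0^k\le B$.

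The derivative of $\varphi$ in $\pi^k$ at the truth is $\dot\varphi_k:=I_k\bar\pi_0^{k-1}(\tilde Y_{k+1}-\mu_0^k)$. On $\{I_k=1\}$, $\varphi_0$ equals $\bar\pi_0^k(\tilde Y_{k+1}-\mu_0^k)$ plus a function of $\bar Z^k$. Hence

$$\mathbb E[\dot\varphi_k\delta_k]=0,\qquad\mathbb E[\varphi_0\dot\varphi_k\delta_k]=\mathbb E[I_k\bar\pi_0^{k-1}\bar\pi_0^kS_k\delta_k].$$

The score is a polynomial in the bounded variables $Y$, $I_k\pi^k$ and $I_{k-1}\mu^k$. Put $\Delta:=\sum_kI_k|\delta_k|$ and $\Delta':=\sum_kI_{k-1}|e_k|$. Expand in $\pi$, and then replace $\mu$ by $\mu_0$ in the derivative. For $j\in\{1,2\}$, this gives

$$\Big|\varphi(V;\pi,\mu)^j-\varphi(V;\pi_0,\mu)^j-j\varphi_0^{j-1}\sum_k\dot\varphi_k\delta_k\Big|\le M\Delta(\Delta+\Delta').$$

The budget and (A.1) give $\|\Delta\|\le M\Gamma$ and $\|\Delta'\|\le M\Gamma^{1/2}$. The right side thus has mean $O(\Gamma^{3/2})$. Combining this with (A.4) proves (A.3). □

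**Upper bounds.** For any function $G$ with $|G|\le G_{\max}$, the Cauchy–Schwarz inequality and (A.1) give

$$\big|\mathbb E[I_k\bar\pi_0^{k-1}\bar\pi_0^kG\delta_k]\big|\le B^{k-1}G_{\max}\,\mathbb E[I_k(\bar\pi_0^k)^2]^{1/2}a_k\le B^{3k/2-1}G_{\max}\,a_k. \tag{A.5}$$

Taking $G=S_k$ and using (A.2) and (A.3), we get $|\operatorname{bias}_0|\le2\Gamma+O(\Gamma^{3/2})$.

For the correction (5), (A.1) gives

$$\mathbb E[\gamma]=\frac14\sum_kB^{m-k}\,\mathbb E[I_k\bar\pi^{k-1}\bar\pi^k\delta_k]+\Gamma_\mu .$$

Replacing $\bar\pi$ by $\bar\pi_0$ here costs $O(\|\Delta\|^2)=O(\Gamma^2)$. Therefore

$$\operatorname{bias}_\gamma=2\sum_k\mathbb E\big[I_k\bar\pi_0^{k-1}\bar\pi_0^k(S_k-B^{m-k}/8)\delta_k\big]+(Q-\Gamma_\mu)+O(\Gamma^{3/2}).$$

We have $|S_k-B^{m-k}/8|\le B^{m-k}/8$ and $|Q-\Gamma_\mu|\le\Gamma_\mu$. So (A.5) gives $|\operatorname{bias}_\gamma|\le\Gamma+O(\Gamma^{3/2})$. Lemma A.1 now proves the upper bounds in (3) and (4).

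**Lower bound for all estimators.** After enlarging $M$, it suffices to treat small $\varepsilon:=\Gamma^{1/2}>0$. Set $x_m:=0$, and for $k=1,\dots,m$ set

$$x_{k-1}-x_k:=(1-\varepsilon)B^{k/2-1}a_k,\qquad t_k:=(1-\varepsilon)B^{k/2}b_k .$$

Let $B_*:=B/(1+x_0)$ and $\zeta:=\varepsilon+\sum_kt_k$. Then $x_k=O(\varepsilon^2)$ and $\zeta=O(\varepsilon)$.

For $k\ge2$, let $Z_k$ encode two signs $(A_k,D_k)\in\{\pm1\}^2$, and put $D_1:=1$. The pilot is

$$\hat\pi^k:=B_*,\qquad\hat\mu^k:=\frac12+\zeta\sum_{j=2}^kA_j .$$

For signs $\tau,s_1,\dots,s_m$ and $\nu\in\{2m\zeta,1\}$, define a law of $W$ as follows. After the first untreated step, all later variables take a fixed dummy value. Until then:

- $X_k=1$ with probability $1/\pi_0^k$, where $\pi_0^k:=B_*(1+\tau x_{k-1})/(1+\tau x_k)$.
- For $k<m$, the sign $A_{k+1}$ has conditional mean $t_ks_kD_k/\zeta$, and $D_{k+1}$ is an independent fair sign.
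- With $u:=\hat\mu^m+t_ms_mD_m-\frac12$, the outcome $Y$ equals $0,\frac12,1$ with probabilities $\frac\nu2-u,\;1-\nu,\;\frac\nu2+u$.

For small $\varepsilon$ this law is in the model, because $|u|\le m\zeta\le\nu/2\le1/2$ and $\pi_0^k\in[1,B]$. Backward induction gives $\mu_0^k=\hat\mu^k+t_ks_kD_k$.

We apply Lemma A.2 with $\omega=1$. In both mixtures, draw $\tau$ with probabilities $(1+\tau x_0)/2$, and draw the $s_k$ as independent fair signs.

- Under $\mathcal Q_-$, take $\nu=1$ if $\tau=-1$, and $\nu=2m\zeta$ otherwise.
- Under $\mathcal Q_+$, take $\nu=1$ if $\tau=+1$, and $\nu=2m\zeta$ otherwise. Also replace every $t_k$ by zero in the law, keeping $\zeta$ unchanged.

*The mean laws agree.* Each $s_k$ enters only one factor of the likelihood, and it enters linearly. Averaging over these signs therefore has the same effect as setting all $t_k$ to zero. Both mixtures have the same law of $\tau$ and the same treatment probabilities, so they can differ only in the law of $Y$ on $\{I_m=1\}$. By telescoping, the joint probability of $\tau$ and $\{I_k=1\}$ is $B_*^{-k}(1+\tau x_k)/2$. Since $x_m=0$, $\tau$ is a fair sign given $I_m=1$ and the covariate path. Exchanging the two values of $\nu$ thus leaves the mean law unchanged.

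*The budget holds.* Each of these laws has $\mathbb E[I_k]=B^{-k}(1+O(\varepsilon^2))$. Moreover,

$$|\hat\pi^k-\pi_0^k|=\frac{B_*(x_{k-1}-x_k)}{1+\tau x_k},\qquad|\hat\mu^k-\mu_0^k|\le t_k .$$

Each error is therefore at most $(1-\varepsilon)(1+O(\varepsilon^2))$ times its budget, and this factor is below one.

*The variances differ.* Both mixtures have $\psi_0=\frac12$. Given $(\tau,s)$, the weights are constants, and $(\mu_0^k)$ is a martingale along the always-treated path. Let $v_k$ be the second moment of $\mu_0^k-\frac12$ along that path, averaged over $s$. Then $v_{m+1}=\nu/4$. For $k\le m$, $v_k=(k-1)\zeta^2+t_k^2$ under $\mathcal Q_-$, and $v_k=(k-1)\zeta^2$ under $\mathcal Q_+$. The summands of $\varphi_0-\psi_0$ are uncorrelated, so

$$\sigma_0^2=v_1+\sum_{k=1}^m\mathbb E[\bar\pi_0^k(v_{k+1}-v_k)]=\frac14\mathbb E[\bar\pi_0^m\nu]-\sum_{k=1}^m\mathbb E[\bar\pi_0^k-\bar\pi_0^{k-1}]\,v_k .$$

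Here $\bar\pi_0^m=B_*^m(1+\tau x_0)$, and $\mathbb E[\bar\pi_0^k-\bar\pi_0^{k-1}]=B^{k-1}(B-1)+O(\varepsilon^2)$. It follows that

$$\sigma_+^2-\sigma_-^2=\frac12B_*^mx_0(1-2m\zeta)+\sum_k\mathbb E[\bar\pi_0^k-\bar\pi_0^{k-1}]\,t_k^2=2\Gamma(1+O(\varepsilon)).$$

Lemma A.2 gives $\mathcal R_n\ge\Gamma-M\Gamma^{3/2}$.

For the term $cn^{-1/2}$, let every $X_k$ equal one. Let $Y$ be independent of the covariates and equal $0,\frac12,1$ with probabilities $\frac\nu2,1-\nu,\frac\nu2$. The pilot $\hat\pi^k=1$, $\hat\mu^k=\frac12$ is then exact, and $\sigma_0^2=\nu/4$. The choices $\nu=\frac12$ and $\nu=\frac12+\frac1{4\sqrt n}$ have chi-square divergence $1/(4n)$ per observation. Le Cam's two-point bound gives the claim.

**Lower bound for the usual estimator.** Return to the first construction, with the same pilot. Use the single law with $\tau=-1$, $\nu=1$, all $s_k=1$, and the original $t_k$. The budget holds as before, and $\delta_k=(1+O(\varepsilon))B^{k/2}a_k$.

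Here $Y$ is binary, so $S_m=\frac14-u^2$. The recursion for $S_k$ and (A.2) give $S_k=B^{m-k}/4+O(\varepsilon^2)$. The first term in (A.3) is then $2\Gamma_\pi(1+O(\varepsilon))$. The second is

$$Q=\sum_k\bar\pi_0^{k-1}(\pi_0^k-1)t_k^2=2\Gamma_\mu(1+O(\varepsilon)).$$

Lemmas A.3 and A.1 complete the proof of (4). □

### A.2. Proof of Theorem 2

Put $f(p):=p[\varphi(\eta(p))]$ and $g(p):=p[\varphi(\eta(p))^2]$, so that $\sigma_0^2=\mathbb E[g(p_C)]-\mathbb E[f(p_C)]^2$. Let $p\in U$, $\hat\eta\in K$ and $\delta:=\hat\eta-\eta(p)$. Taylor's theorem on $\mathcal H$ gives, uniformly in $p$, $\hat\eta$ and bounded $\lambda$,

$$\begin{aligned}p[\varphi(\hat\eta)]-f(p)&=O(|\delta|^2),\\ p[\varphi(\hat\eta)^2-\lambda^\top\rho(\hat\eta)]-g(p)&=(\beta(p)-J(p)^\top\lambda)^\top\delta+O(|\delta|^2).\end{aligned} \tag{A.6}$$

For $\eta\in K$, let $R_\eta$ be the minimum-norm right inverse of the map $h\mapsto h[\rho(\eta)]$ on vectors with sum zero. It is continuous in $\eta$, and hence bounded on $K$.

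**Upper bounds.** Fix $\eta_*\in K$. Choose $\lambda_*$ with $|\beta(p)-J(p)^\top\lambda_*|\le\kappa+\epsilon/2$ on $F(\eta_*)$. We claim that for some $\varrho_*>0$ and all $p\in U$,

$$|\eta(p)-\eta_*|<2\varrho_*\quad\Longrightarrow\quad|\beta(p)-J(p)^\top\lambda_*|\le\kappa+\epsilon. \tag{A.7}$$

Otherwise, there are violating laws $p_i$ with $\eta(p_i)\to\eta_*$ and $p_i\to\bar p$, where $\bar p$ is in the closure of $U$. Then $\bar p[\rho(\eta_*)]=0$. The segment from any point of $F(\eta_*)$ to $\bar p$ lies in $F(\eta_*)$, except possibly for $\bar p$ itself, because $U$ is open and convex and roots are unique. By continuity,

$$\big|\bar p[\partial(\varphi^2-\lambda_*^\top\rho)(\eta_*)]\big|\le\kappa+\epsilon/2 .$$

This vector is the limit of $\beta(p_i)-J(p_i)^\top\lambda_*$, which is a contradiction.

Cover $K$ by finitely many of the balls with center $\eta_*$ and radius $\varrho_*$. Assign to each $\hat\eta\in K$ the vector $\lambda_*$ of the first ball containing it, and take $\gamma=\lambda_*^\top\rho(W;\hat\eta)$. If $|\delta|$ is below the smallest radius, (A.7) applies. If it is not, the linear term in (A.6) is $O(|\delta|^2)$. In both cases, the second expression in (A.6) is at most $(\kappa+\epsilon)|\delta|+M|\delta|^2$ in absolute value.

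Integrating over $C$ gives $|\operatorname{bias}_\gamma|\le(\kappa+\epsilon)r+Mr^2$, and Lemma A.1 bounds $\mathcal R_n$. The same argument with $\lambda_*=0$ and $\kappa_{\rm cf}$ in place of $\kappa$ bounds $\mathcal R_n^{\rm cf}$.

**Lower bounds.** It suffices to treat small $r>0$ and positive $\kappa$. Let $0<\kappa'<\kappa$. Choose $\eta_*\in K$ at which the infimum in the definition of $\kappa$ exceeds $\kappa'$. Consider

$$\mathcal S:=\operatorname{conv}\{(J(p)u,\;\beta(p)^\top u):p\in F(\eta_*),\ |u|\le1\}\subset\mathbb R^{d+1}.$$

We claim that $\mathcal S$ meets the ray $\{0\}\times(\kappa',\infty)$. If it does not, a hyperplane separates the two sets. The last coordinate of its normal is nonzero, because the vectors $J(p)u$ fill a neighborhood of zero. After normalization, we obtain $\lambda$ with $y-\lambda^\top z\le\kappa'$ for all $(z,y)\in\mathcal S$. This means that $|\beta(p)-J(p)^\top\lambda|\le\kappa'$ on $F(\eta_*)$, contrary to the choice of $\eta_*$.

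There are therefore finitely many probability weights $\theta_i$, laws $p_i\in F(\eta_*)$ and vectors $|u_i|\le1$ such that

$$\sum_i\theta_iJ(p_i)u_i=0,\qquad y:=\sum_i\theta_i\beta(p_i)^\top u_i>\kappa' .$$

Put $h_i:=R_{\eta_*}J(p_i)u_i$, and let $\mathcal Q_t$ give weight $\theta_i$ to $p_i+th_i$. These laws lie in $U$ for small $|t|$. Since $\sum_i\theta_ih_i=0$, the mean of $\mathcal Q_t$ does not depend on $t$. By (2),

$$\eta(p_i+th_i)=\eta_*-tu_i+O(t^2).$$

Take the constant pilot $\eta_*$ and $\omega=1$. Under $P_{\mathcal Q_t}$, the law of $\varphi(W;\eta_*)$ does not depend on $t$. So (A.6) with $\lambda=0$ gives

$$\sigma_0^2(P_{\mathcal Q_t})=\sigma_0^2(P_{\mathcal Q_0})-ty+O(t^2).$$

For $t=\pm r\kappa'/y$ and small $r$, the pilot error is strictly below $r$. Lemma A.2 yields $\mathcal R_n\ge\kappa'r-Mr^2$.

For the usual estimator, choose $\eta_*\in K$, $p\in F(\eta_*)$ and $|u|<1$ with $\beta(p)^\top u>\kappa_{\rm cf}-\epsilon$. Take the pilot $\eta_*$ and $p_C\equiv p+rR_{\eta_*}J(p)u$. For small $r$ the budget holds, and (A.6) gives $\operatorname{bias}_0=r\beta(p)^\top u+O(r^2)$. Lemma A.1 finishes the proof. □

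### A.3. Proof of Theorem 3

Suppose that $\kappa_{\rm cf}=0$. Let $\Omega$ be the open cone of positive multiples of the laws $p\in U$ for which $\eta(p)$ is interior to $K$. For $q\in\Omega$, set

$$\Phi_w(q):=\varphi\big(w;\eta(q/q[1])\big),\qquad H_{ww'}:=\frac{\partial\Phi_w}{\partial q_{w'}} .$$

Orthogonality and $\beta=0$ give, respectively,

$$\sum_wq_wH_{ww'}=0,\qquad\sum_wq_w\Phi_wH_{ww'}=0 .$$

Hence $(\Phi_w)_w$ is the gradient of $\sum_wq_w\Phi_w$, and $(\Phi_w^2)_w$ is the gradient of $\sum_wq_w\Phi_w^2$. Both Jacobians are therefore symmetric, which gives

$$H_{ww'}=H_{w'w},\qquad(\Phi_w-\Phi_{w'})H_{ww'}=0. \tag{A.8}$$

The score is nontrivial and the derivative (2) is onto, so the open set $\{q\in\Omega:H(q)\ne0\}$ is nonempty. Choose a point in it at which the number of distinct values among the $\Phi_w$ is largest. Partition the indices $w$ into blocks according to these values. Unequal values stay unequal nearby, so by maximality the partition is constant near this point.

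By (A.8), $H_{ww'}=0$ when $w$ and $w'$ lie in different blocks. When they lie in the same block, $\Phi_w$ and $\Phi_{w'}$ agree on a neighborhood, so $H_{ww'}=H_{w'w'}$. Thus, for every $w'$,

$$0=\sum_wq_wH_{ww'}=H_{w'w'}\sum_{w\text{ in the block of }w'}q_w .$$

All $q_w$ are positive, so $H=0$ at the chosen point. This is a contradiction. □

### A.4. Proof of Theorem 4

**First case.** Suppose that $\kappa=0$. For each $\eta\in K$, there is then a sequence $\lambda_i$ with $J(p)^\top\lambda_i\to\beta(p)$ for all $p\in F(\eta)$. So $\lambda_i\to\lambda(p)$ for all such $p$, and $\lambda$ is constant on $F(\eta)$. This proves the first statement by contraposition.

**Second case, upper bound.** The map $\eta(\cdot)$ is a submersion, so it has smooth local right inverses. Hence $\Lambda$ is continuous and bounded on $K$. Fix $\hat\eta\in K$, and define the linear map

$$\mathcal L(q):=q\big[\partial(\varphi^2)(\hat\eta)-\partial\rho(\hat\eta)^\top\Lambda(\hat\eta)\big].$$

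It vanishes on $F(\hat\eta)$, which is a nonempty open subset of the affine space $\{q:q[1]=1,\ q[\rho(\hat\eta)]=0\}$. It therefore vanishes on the whole of that space.

For any $p\in U$, the vector $p-R_{\hat\eta}\,p[\rho(\hat\eta)]$ lies in this space. Also $p[\rho(\hat\eta)]=O(|\delta|)$, where $\delta=\hat\eta-\eta(p)$. Consequently,

$$\beta(p)-J(p)^\top\Lambda(\hat\eta)=\mathcal L(p)+O(|\delta|)=O(|\delta|),$$

uniformly in $p$ and $\hat\eta$. By (A.6), $|\operatorname{bias}_\gamma|\le Mr^2$, and Lemma A.1 gives the upper bound.

**Second case, lower bound.** Write $\varphi_p:=\varphi(\cdot\,;\eta(p))$. By nontriviality and (2), there is $p\in U$, with $\eta(p)$ interior to $K$, at which the derivative $d\varphi_p$ is nonzero. For vectors $h,h'$ with sum zero, orthogonality gives

$$f'(p)h=h[\varphi_p],\qquad f''(p)(h,h')=h[d\varphi_p(h')].$$

If $f''(p)$ were zero, each $d\varphi_p(h')$ would be constant in $w$. It would then vanish, because $p[d\varphi_p(h')]=0$. So there is $h$ with $f''(p)(h,h)\ne0$.

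In particular, $f$ is not constant near $p$. We can thus choose $p'$ with $\eta(p')\in K$ and

$$\chi:=g''(p)(h,h)-\{f(p)+f(p')\}\,f''(p)(h,h)\ne0 .$$

Apply Lemma A.2 with $\omega=\frac12$, this $p'$, and the pilot $\eta(p)$ on $[0,\frac12]$. Let $\mathcal Q_-$ be the point mass at $p$, and let $\mathcal Q_+$ be uniform on $\{p+th,\,p-th\}$. The means agree, the pilot error is $O(t)$, and

$$\sigma_+^2-\sigma_-^2=\chi t^2/4+o(t^2).$$

Taking $t$ to be a sufficiently small constant multiple of $r$ gives $\mathcal R_n\ge cr^2$ for all $r\le1$. □
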